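# Identification by Enumeration Needs Superpolynomially Many Mind Changes for Majority Languages, in Every Hypothesis Space

Claude

*Autonomous unpublished manuscript*

Key words: Algorithmic Learning Theory, Order Independence, Mind Change Complexity

## Abstract

Identification by enumeration always outputs the first hypothesis of a fixed list that agrees with the data. It is set-driven and conservative, and its efficiency depends on the list. We ask whether a good choice of the list can make it efficient whenever efficient learning is possible.

For learning from positive and negative data the answer is no. We consider the $2^n$ signed majority languages over strings of odd length $n$. A conservative learner infers them in polynomial time with at most $n^2$ mistakes, and so does a set-driven learner. We prove that for *every* hypothesis space, identification by enumeration makes $n^{\Omega(\log n)}$ mind changes on some presentation of one of these languages. The hypotheses may be arbitrary sets, the list need not be computable, and no complexity assumption is used.

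The bound extends to learners that are consistent, conservative and set-driven on all samples, provided their mind changes form no cycle. Learners with cyclic mind changes are not covered.

## 1. Introduction

The oldest general method of inductive inference is Gold's [7] *identification by enumeration*. One arranges the hypotheses in a list and conjectures the first one that the data have not refuted. Occam's razor is an instance, whatever notion of simplicity is adopted. So is empirical risk minimization with a fixed tie-breaking order. The method is *set-driven*, because it ignores the order of the data. It is also *conservative*, because it abandons a hypothesis only after a counterexample.

Lange and Zeugmann [10] showed that the cost of such properties depends on the hypothesis space. From positive data, set-drivenness restricts conservative learners that may only conjecture members of the target family. The restriction disappears for *class-comprising* hypothesis spaces, which may contain additional languages. They closed by asking whether order independence has a cost in efficiency, and suggested a separation under the assumption $\mathcal P\ne\mathcal{NP}$.

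We study this question for identification by enumeration from positive and negative data. Efficiency is measured by the number of mistakes (cf. Littlestone [12], Pitt [16]), which for this method equals the number of mind changes. A poor list can certainly be slow. But the designer may add any auxiliary hypotheses and put them anywhere in the list. Is there always a list that is polynomially competitive with the best learner?

There is evidence in favor. A class of $N$ languages can be learned with $\log_2N$ mistakes by majority voting (cf. Barzdin and Freivald [3], Littlestone [12]). If the order of the examples is known beforehand, a suitable list achieves the same bound. A random list achieves it in expectation on every fixed presentation.

We show that no single list works for all presentations. For odd $n$ and $c\in\{-1,1\}^n$ let
$$L_c=\{x\in\{-1,1\}^n \mid \langle c,x\rangle>0\},$$
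and let $\mathit{MAJ}_n$ be the class of these languages. **For every hypothesis space, identification by enumeration makes $n^{\Omega(\log n)}$ mind changes on some presentation of a language in $\mathit{MAJ}_n$** (Theorem 1). Both the examples and the targets have only $n$ bits.

Earlier lower bounds are of a different kind. Angluin's [2] approximate fingerprints apply to all learners that use a restricted hypothesis space, whereas our hypotheses are unrestricted. Poland and Hutter [17] show that minimum description length prediction can be exponentially worse than Bayesian prediction for a given prior. Kozachinskiy and Steifer [8] obtain exponential bounds when an adversary selects the consistent hypotheses. In our setting the learner chooses the order. Topological methods give lower bounds for the related notion of list replicability (cf. Chase et al. [5]). That parameter is at most the sign-rank (cf. Blondal et al. [4]), which is at most $n$ here. On the positive side, Zhang [19] gives upper bounds for fixed priority orders in terms of the Littlestone dimension alone. We know of no earlier lower bound for arbitrary lists that is superpolynomial in both the target size and the example length.

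The proof starts from two familiar ideas. A learner with few mind changes determines its hypothesis from a small *basis* of examples (cf. Gärtner et al. [6]). Small bases in turn give closure under almost unanimous votes (cf. Malliaris et al. [13]). We use this closure to show that an initial segment of the list must have a very sharp boundary. Near that boundary the learning problem reappears at many different scales, and the mind changes forced at these scales add up. The argument can be repeated $\Omega(\log n)$ times.

The theorem does not settle the question of [10] for all set-driven learners, since $\mathit{MAJ}_n$ has an efficient one. It gives an unconditional separation for those that follow a fixed order of preference.

## 2. Preliminaries

Throughout, $n$ is odd and $X_n=\{-1,1\}^n$. An *example* is a pair $(x,b)\in X_n\times\{0,1\}$. A *sample* is a set of examples in which no $x$ has both labels. A language $H$ is *consistent* with a sample if it contains its strings labeled $1$ and none of its strings labeled $0$. An *informant* for $L_c$ is a sequence of correctly labeled examples in which every $x\in X_n$ occurs.

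An *inductive inference machine* (abbr. IIM) maps finite sequences of examples, including the empty one, to hypotheses. A *mind change* occurs when two consecutive outputs differ. A *mistake* occurs when the current hypothesis misclassifies the next example.

**Definition 1. (cf. Angluin [1], Wexler and Culicover [18])** An IIM is *consistent* if its output is always consistent with the examples read. It is *conservative* if it changes its mind only after a mistake. It is *set-driven* if its output depends only on the set of examples read.

**Definition 2. (cf. Gold [7])** A *hypothesis space for* $\mathit{MAJ}_n$ is a finite or infinite sequence $H_0,H_1,\dots$ of languages such that every $L_c$ equals $H_i\cap X_n$ for some $i$. *Identification by enumeration* outputs the least $i$ for which $H_i$ is consistent with the examples read.

We need some standard facts on Gaussian measures (cf. Ledoux [11], Pisier [15]). We write $|\cdot|$ for the Euclidean norm.

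**Proposition 1.** *Let $X,X'$ be independent with law $N(0,s^2\mathrm{Id})$ on $\mathbb R^D$, and let $\varphi$ be $\kappa$-Lipschitz.*

(G1) $\Pr[\varphi(X)-\mathbb E\varphi(X)\ge t]\le e^{-t^2/(2\kappa^2s^2)}$ *for $t\ge 0$.*

(G2) $\Pr[X+h\in Z]^2\le e^{|h|^2/s^2}\Pr[X\in Z]$ *for all $h\in\mathbb R^D$ and Borel sets $Z$.*

(G3) $\mathbb E\,|\varphi(X\cos\alpha+X'\sin\alpha)-\varphi(X)|\le\kappa s\alpha$ *for $\alpha\ge0$.*

(G4) *The function $y\mapsto\mathbb E\varphi(y+X)$ has a $(\kappa/s)$-Lipschitz gradient.*

(G5) (Urysohn) *If a compact set $Z$ has the volume of a ball of radius $r$, then $\mathbb E\max_{z\in Z}\langle X,z\rangle\ge r\,\mathbb E|X|$.*

Here (G2) is the Cauchy–Schwarz inequality for the ratio of the two densities. For (G3), integrate along the arc, on which position and velocity are independent Gaussians.

## 3. Learning Majority Languages Efficiently

We first collect some essentially known upper bounds. They show that several relaxations of our problem have efficient solutions.

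**Proposition 2.**

(1) *A consistent, conservative, polynomial-time IIM learns $\mathit{MAJ}_n$ with at most $n^2$ mistakes.*

(2) *A consistent, set-driven, polynomial-time IIM learns $\mathit{MAJ}_n$ with at most $n^2$ mistakes.*

(3) *For each ordering of $X_n$, some enumeration of $\mathit{MAJ}_n$ makes at most $n$ mind changes on all informants that follow this ordering.*

(4) *On each fixed informant, a uniformly random enumeration of $\mathit{MAJ}_n$ makes at most $n\ln2$ mind changes in expectation.*

*Proof.* Since $n$ is odd, $|\langle c,x\rangle|\ge1$ for all $c,x\in X_n$.

For (1), run the Perceptron algorithm, and after each mistake cycle through the stored examples until all are classified correctly. By Novikoff's theorem [14] there are at most $|c|^2|x|^2=n^2$ updates in total.

For (2), output the halfspace given by the shortest vector $w$ with $\langle w,x\rangle\ge1$ on the positive examples and $\langle w,x\rangle\le-1$ on the negative ones. It can be computed in polynomial time [9]. If a mistake replaces $w$ by $w'$, then $|w'-w|^2\ge1/n$. By convexity, $|w'|^2\ge|w|^2+|w'-w|^2$. Finally, $|w'|^2\le|c|^2=n$.

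For (3), arrange the languages as the leaves of the binary tree of their label sequences. List the leaves so that at each node the larger subtree comes first. Every mind change then at least halves the number of consistent languages.

For (4), let $N_t$ be the number of languages consistent with the first $t$ examples. The expected number of mind changes is $\sum_t(1-N_{t+1}/N_t)\le\ln N_0$. □

## 4. Learning by Enumeration

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large odd $n$. For every hypothesis space for $\mathit{MAJ}_n$ there is an informant for a language in $\mathit{MAJ}_n$ on which identification by enumeration makes at least $n^{c_0\log n}$ mind changes.*

We note two consequences before giving the proof. The first holds because $L_c$ is accepted by a deterministic finite automaton with $O(n^2)$ states.

**Corollary 2.** *Let a hypothesis space comprise the regular languages over two letters. For all large $s$, identification by enumeration makes $s^{\Omega(\log s)}$ mind changes on some sequence of labeled examples for a language whose minimal automaton has at most $s$ states. The examples have length $O(\sqrt s)$.*

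Call an IIM *acyclic* if the directed graph of all its possible mind changes, over all inputs, has no cycle.

**Corollary 3.** *Let an acyclic IIM be defined, consistent, conservative and set-driven on all samples over $X_n$. Then it makes $n^{\Omega(\log n)}$ mind changes on some informant for a language in $\mathit{MAJ}_n$.*

*Proof.* Order its finitely many outputs so that every mind change goes forward. By consistency they form a hypothesis space for $\mathit{MAJ}_n$. Suppose that the output $H$ on a sample $T$ is consistent with a sample $S$. On reading $T$ and then $S$, the IIM stays at $H$. Hence it also arrives at $H$ on reading $S$ and then $T$. Thus its output on $S$ equals or precedes $H$. So the IIM is identification by enumeration, and Theorem 1 applies. □

We now translate Theorem 1 into geometry. Let $C=10^4$, let $P$ be a power of $C$, and set
$$D=P^{80}+1,\qquad \sigma=P^{-10},\qquad \Lambda=\sigma\sqrt D .$$
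Let $M$ be an integer with $1\le M\le e^P$. All estimates below hold once $P$ exceeds an absolute constant.

A *random point* is a vector with law $N(0,\sigma^2\mathrm{Id})$ on $\mathbb R^D$. By (G1), each of the following events has probability at most $e^{-P^{19}}$:

- a random point has norm greater than $3\Lambda/2$;
- a given $6$-Lipschitz function of a random point deviates from its mean by more than $1/100$.

We call a probability *negligible* if it is at most $e^{-P^{18}}$.

Let $\Omega$ be the set of all vectors $q/((D+1)\sqrt D)$ with $q\in\{-D,-D+2,\dots,D\}^D$. It is a symmetric subset of the unit ball and does not contain $0$. The *density* of $E\subseteq\Omega$ is $|E|/|\Omega|$.

A *profile* is a function $f:\Omega\to\mathbb R\cup\{-\infty\}$. Profiles are compared pointwise, $\wedge$ denotes the pointwise minimum, and numbers are read as constant profiles. We shall repeatedly use that
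$$\beta\wedge f\le\beta\wedge\lambda f\qquad\text{if }\beta\le0\text{ and }0<\lambda\le1. \tag{1}$$

**Definition 3.** A *system* consists of a finite list $h_0,h_1,\dots$ of real-valued profiles and a downward closed family of *admissible* profiles. Let $\operatorname{ind}(f)$ be the least $i$ with $f\le h_i$, or $\infty$ if there is none. We require that $\operatorname{ind}$ is finite on admissible profiles and changes at most $M$ times along every increasing chain of admissible profiles.

For admissible $f$, let $\ell(f)\in\{0,\dots,M\}$ be the greatest number of changes of $\operatorname{ind}$ along an increasing chain ending in $f$. If $f\le f'$ are admissible, then $\ell(f)\le\ell(f')$. The inequality is strict if $\operatorname{ind}(f)\ne\operatorname{ind}(f')$.

**Lemma 1.** *Every admissible $f$ has a basis, that is, a set $B\subseteq\Omega$ with $|B|\le M$ such that $f\le h_i$ on $B$ implies $\operatorname{ind}(f)\le i$.*

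*Proof.* Let $f_B$ equal $f$ on $B$ and $-\infty$ elsewhere. Start with $B=\emptyset$. While $i=\operatorname{ind}(f_B)$ is less than $\operatorname{ind}(f)$, add to $B$ a point $u$ with $f(u)>h_i(u)$. Each addition increases $\operatorname{ind}(f_B)$, so there are at most $M$ additions. □

**Lemma 2.** *Let $v:\Omega\to\mathbb R^D$ satisfy $|v(u)-u|\le P^{-2}$ for all $u$, and let $E\subseteq\Omega$ have density at least $P^{-D}$. For a random point $y$,*
$$\mathbb E\max_{u\in E}\langle y,v(u)\rangle\ge\Lambda/(3P).$$

*Proof.* The cubes of side $2/((D+1)\sqrt D)$ centered at the points of $\Omega$ tile a cube of side $2/\sqrt D$. The unit ball has volume at most $(2\pi e/D)^{D/2}$. So the cubes centered in $E$ have at least the volume of a ball of radius $0.48/P$. Apply (G5) to their union, using $\mathbb E|y|\ge0.9\Lambda$. Passing from the cubes to their centers loses at most $\Lambda/D$. Passing from $u$ to $v(u)$ loses at most $\Lambda/P^2$. □

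The next definition describes the situation that reproduces itself at smaller scales. Given $v$, we write $\hat y$ for the profile $u\mapsto\langle y,v(u)\rangle$.

**Definition 4.** Let $K$ be a power of $C$ with $C\le K\le P$. A *configuration of strength $K$* consists of a system, a map $v:\Omega\to\mathbb R^D$, a real-valued profile $\beta\le0$ and an index $\theta$ with the following properties.

(A) $|v(u)-u|\le(P-K)/P^3$ for all $u$.

(B) $\beta\wedge(\hat y-1)$ is admissible whenever $|y|\le2\Lambda$.

(C) For a random point $y$, $\ \Pr[\operatorname{ind}(\beta\wedge(\hat y-1))\le\theta]\ge1/2$.

(D) If $i\le\theta$ and $h_i\ge\beta\wedge(-K)$, then $\{u\mid h_i(u)<\beta(u)\}$ has density at least $(K/(2P))^D$.

For $|y|\le2\Lambda$, its *gain* at $y$ is
$$\operatorname{gain}(y)=\ell\big(\beta\wedge(\hat y-1)\big)-\ell\big(\beta\wedge(\hat y-K)\wedge(-K)\big).$$
For other $y$ the gain is $0$.

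Thus the hypotheses up to $\theta$ together cover at least half of the profiles $\beta\wedge(\hat y-1)$, while none of them comes close to covering $\beta$ itself.

**Lemma 3.** *In every configuration of strength $C^k$, the expected gain at a random point is at least $\frac12(P/2)^{k-1}$.*

Lemma 3 is proved in Section 5.

*Proof of Theorem 1.* Let $P=C^k$ be maximal with $D^3\le n$. Then $\log P=\Theta(\log n)$.

First we encode $\Omega$ by strings. For $u\in\Omega$ with integer vector $q$, choose signs $x_{ij}$, $1\le i,j\le D$, with $\sum_jx_{ij}=q_i$. Let $x(u)\in X_n$ have the entry $x_{ij}$ at each position $(i,j,l)\in\{1,\dots,D\}^3$. The remaining $n-D^3$ positions are even in number, and we fill them with signs of sum zero. Make these choices so that $x(-u)=-x(u)$.

Let $|y|\le2\Lambda$. Choose odd integers $W_i$ with $|W_i-2\sqrt D\,y_i|\le1$. Then $|W_i|\le D$, so there are signs $c_{il}$ with $\sum_lc_{il}=W_i$. Let $c$ have the entry $c_{il}$ at position $(i,j,l)$ and the entry $1$ elsewhere. Then $\langle c,x(u)\rangle=\langle W,q\rangle$ and $\langle W,u\rangle\ge2\sqrt D\langle y,u\rangle-\sqrt D$. Hence
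$$\langle y,u\rangle>1/2\quad\text{implies}\quad x(u)\in L_c\ \text{ and }\ x(-u)\notin L_c. \tag{2}$$

Now consider a hypothesis space for which enumeration makes at most $M$ mind changes on every informant for a language in $\mathit{MAJ}_n$. We may assume that the list is finite. We may also assume $1\le M\le e^P$, since a larger $M$ already satisfies the theorem.

Put $h_i(u)=0$ if $x(u)\in H_i$ and $x(-u)\notin H_i$. Otherwise put $h_i(u)=-1/2$. Call $f$ admissible if $f\le0\wedge(\langle y,\cdot\rangle-1)$ for some $|y|\le2\Lambda$. To such an $f$ assign the sample
$$S(f)=\{(x(u),1),\ (x(-u),0)\mid f(u)>-1/2\}.$$
By (2), some $L_c$ is consistent with $S(f)$. Moreover, $f\le h_i$ if and only if $H_i$ is consistent with $S(f)$. An increasing chain of admissible profiles gives an increasing chain of samples, and these can be presented one after the other in a single informant. So we have a system.

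Take $v(u)=u$ and $\beta=0$, and let $\theta$ be the last index. For $K=P$, Properties (A), (B) and (C) are immediate. Property (D) holds because $h_i(u)$ and $h_i(-u)$ cannot both be $0$. The gain never exceeds $M$, so Lemma 3 yields
$$M\ge\tfrac12(P/2)^{k-1}=n^{\Omega(\log n)}.\qquad\square$$

## 5. Proof of Lemma 3

Fix a configuration of strength $K=C^k$, and put $\mu=(K/(2P))^D$. By (A), $|v(u)|\le2$ for all $u$.

The plan is as follows. Claims 1 to 3 find a new index $\theta^*$. A typical profile must be lowered by about $10$ before its index drops to $\theta^*$, and lowering a few coordinates much further cannot replace this. Claims 4 and 5 sharpen that statement to exponentially small scales. Claim 6 then magnifies $P$ different scales into configurations of strength $K/C$.

For a profile $\beta'$ and $E\subseteq\Omega$, let $\beta'_E$ equal $\beta'\wedge(-K/2)$ on $E$ and $\beta'$ elsewhere.

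**Claim 1.** *There is a profile $\beta^*$ with $\beta\wedge(-K/2)\le\beta^*\le\beta$ that differs from $\beta$ on a set of density at most $\mu/2$ and has the following property. For every $E$ of density at most $\mu/(8M)$,*
$$\Pr\big[\,|y|\le2\Lambda\ \text{ and }\ \operatorname{ind}(\beta^*_E\wedge(\hat y-9))<\operatorname{ind}(\beta^*\wedge(\hat y-9))\,\big]\le1/4 .$$

*Proof.* Start with $\beta^*=\beta$. While some $E$ violates the inequality, replace $\beta^*$ by $\beta^*_E$. Each replacement decreases
$$\mathbb E\big[\ell(\beta^*\wedge(\hat y-9))\,1_{|y|\le2\Lambda}\big]\in[0,M]$$
by more than $1/4$. So there are at most $4M$ replacements. This proves Claim 1.

**Claim 2.** *For each $i\le\theta$, $\ \Pr[\beta^*\wedge(\hat y-10)\le h_i]\le1/4$.*

*Proof.* Suppose the set $Z$ of these $y$ has probability greater than $1/4$. For each $u$, some $y\in Z$ satisfies $\hat y(u)\ge-1$. Therefore $h_i\ge\beta^*\wedge(-11)\ge\beta\wedge(-K)$. By (D) and Claim 1, the set $E=\{u\mid h_i(u)<\beta^*(u)\}$ has density at least $\mu/2\ge P^{-D}$.

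For $y\in Z$ and $u\in E$ we have $\hat y(u)-10\le h_i(u)<0$. So $\max_E\hat y<10$ on $Z$. But this maximum is $2$-Lipschitz, and by Lemma 2 its mean is at least $\Lambda/(3P)>11$. This contradicts (G1) and proves Claim 2.

By (C) and Claim 2, there is an index $\theta^*\le\theta$ with
$$1/2\le\Pr[\operatorname{ind}(\beta^*\wedge(\hat y-10))\le\theta^*]\le3/4. \tag{3}$$
From now on, a profile is *covered* if its index is at most $\theta^*$.

A *perturbation* is a bounded Borel function $\xi:\mathbb R^D\times\Omega\to[0,\infty)$. We write $\xi(y)$ for the profile $\xi(y,\cdot)$. Lipschitz constants refer to the variable $y$, uniformly in $u$. The *mass* of $\xi$ is $\sup_y|\Omega|^{-1}\sum_u\xi(y,u)$.

The *depth* $a_\xi(y)$ is the least $d$ such that $\beta^*\wedge(\hat y-\xi(y)-d)$ is covered. Explicitly,
$$a_\xi(y)=\min_{i\le\theta^*}\ \max_{u:\,h_i(u)<\beta^*(u)}\big(\hat y(u)-\xi(y,u)-h_i(u)\big).$$
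By Claim 2, each maximum is over a nonempty set. Let $m(\xi)=\mathbb E\,a_\xi(y)$. By (3) and (G1), $|m(0)-10|\le1/100$. Hence $9<a_0(y)<11$ except with negligible probability.

We also need the depth after an optimal set of coordinates has been lowered by $x$:
$$a_\xi^{x,\varepsilon}(y)=\min\{a_{\xi+x1_E}(y)\mid E\subseteq\Omega\text{ has density at most }\varepsilon\}.$$
There are finitely many sets $E$, so a minimizer $E(y)$ can be chosen as a Borel function of $y$. If $\xi$ is $1$-Lipschitz, then $a_\xi$ and $a_\xi^{x,\varepsilon}$ are $3$-Lipschitz. If a perturbation $\eta\le x$ has mass at most $\delta$, Markov's inequality gives
$$a_{\xi+\eta}\ge a_\xi^{x,\delta/t}-t\qquad\text{for all }t>0. \tag{4}$$

Put $\delta_0=\mu e^{-3D}$. Claim 1 concerns one set of coordinates common to all $y$. The next claim allows the lowered coordinates to depend on $y$.

**Claim 3.** *If a perturbation $\eta\le K/4$ has mass at most $\delta_0$, then $m(\eta)\ge3$.*

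*Proof.* Suppose not. Let $\tilde a=a_0^{K/4,\,4\delta_0}$, with minimizers $E(y)$. By (4), $\mathbb E\tilde a<13/4$. So $\tilde a\le7/2$ except with negligible probability.

Let $y,w$ be independent random points. Then $y'=y/2+(\sqrt3/2)w$ is a random point too. Define
$$E^*=\big\{u \mid \Pr[u\in E((\sqrt3/2)w)]\ge e^{-2D}/(16M^2)\big\}.$$
By Markov's inequality, $E^*$ has density at most $64M^2e^{2D}\delta_0\le\mu/(8M)$. If $|y|\le2\Lambda$ and $u\notin E^*$, then (G2) gives $\Pr_w[u\in E(y')]\le1/(4M)$.

With probability greater than $1/2$, the point $y$ satisfies
$$|y|\le2\Lambda,\qquad a_0(y)>9,\qquad \Pr_w[\tilde a(y')\le7/2]\ge1/2 .$$
Fix such a $y$. Let $B$ be a basis of the admissible profile $f=\beta^*_{E^*}\wedge(\hat y-9)$. By the union bound there is a $w$ such that

- $\tilde a(y')\le7/2$,
- $\hat y'\ge\hat y/2-1$ on $B$, and
- $E(y')$ is disjoint from $B\setminus E^*$.

Hence some $i\le\theta^*$ satisfies
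$$h_i\ge\beta^*\wedge\big(\tfrac12(\hat y-9)-\tfrac K4 1_{E^*}\big)\qquad\text{on }B.$$
Outside $E^*$, the right side is at least $f$ by (1). On $E^*$ it is at least $f$ as well, because the minimum of $\hat y-9$ and $-K/2$ is at most their average. Thus $f$ is covered.

On the other hand, $\beta^*\wedge(\hat y-9)$ is not covered, since $a_0(y)>9$. This contradicts Claim 1 and proves Claim 3.

Next we replace arbitrary perturbations by Lipschitz ones. For a random point $w$, let
$$T_\tau\varphi(y)=\mathbb E\,\varphi\big(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,w\big).$$
This is the Ornstein–Uhlenbeck semigroup, and we apply it to perturbations coordinatewise. It preserves expectations at a random point. It does not increase suprema, masses or Lipschitz constants.

For $0<g\le\sigma^2$ put $\tau(g)=g^2/(\sigma^2P^4)$. Let $s=\sigma\sqrt{1-e^{-2\tau(g)}}$ be the standard deviation of the noise in $T_{\tau(g)}$. Then
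$$\tau(g)\le g/P^4,\qquad g/P^2\le s\le2g/P^2. \tag{5}$$

**Claim 4.** *Let $e^{-2P^2}\le g\le\sigma^2$ and $I\ge P^3$. Let $\xi$ be a $1$-Lipschitz perturbation, and let $\eta\le x$ be a perturbation of mass at most $\delta$. Assume $\xi+x\le P$ and $3\le m(\xi+\eta)\le12$. Then there is a perturbation $\tilde\eta\le x$, of mass at most $e^{2I}\delta/2$ and Lipschitz constant at most $xP^2/(g\sqrt I)$, such that*
$$m(T_{\tau(g)}\xi+\tilde\eta)\le m(\xi+\eta)+g/4 .$$

*Proof.* Write $\tau=\tau(g)$, $\lambda=e^{-\tau}$ and $y'=\lambda y+\sqrt{1-\lambda^2}\,w$. Let $\varepsilon=16\delta/g$, and let $E(y)$ be the minimizers for $a_\xi^{x,\varepsilon}$. By (4), we can add a nonnegative constant to $a_\xi^{x,\varepsilon}$ to obtain a $3$-Lipschitz function $\bar a$ with mean $m(\xi+\eta)+g/16$. Then
$$\beta^*\wedge\big(\hat y'-\xi(y')-\bar a(y')-x1_{E(y')}\big)\quad\text{is covered for every }y'. \tag{6}$$

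Put $r=s\sqrt I$, and define
$$\Pi_u=\{y\mid\Pr_w[u\in E(y')]\ge1/(4M)\},\qquad \tilde\eta(y,u)=x\cdot\max\{0,\,1-\operatorname{dist}(y,\Pi_u)/r\}.$$
The distance to the empty set is $\infty$. The Lipschitz bound follows from (5).

If $\tilde\eta(y,u)>0$, then (G2) gives $\Pr_w[u\in E(y')]\ge e^{-I}/(16M^2)$. For fixed $y$, the set of these $u$ has density at most $16M^2e^I\varepsilon$. So $\tilde\eta$ has mass at most $256\,xM^2e^I\delta/g\le e^{2I}\delta/2$.

Let $\xi^+=T_\tau\xi+\tilde\eta$. Fix $y$ with $|y|\le2\Lambda$ and $T_\tau\bar a(y)\ge1$. This excludes an event of negligible probability. Put
$$\psi=\xi^+(y)+T_\tau\bar a(y)+sP,\qquad f=\beta^*\wedge(\hat y-\psi/\lambda).$$
The profile $f$ is admissible. Let $B$ be a basis of it.

For each $u$, the quantity $\hat y'(u)-\xi(y',u)-\bar a(y')$ is $6$-Lipschitz in $y'$. Its mean over $w$ is $\lambda\hat y(u)-T_\tau\xi(y,u)-T_\tau\bar a(y)$. By (G1), it falls more than $sP$ below this mean with probability at most $e^{-P^2/72}\le1/(4M)$. Moreover, either $\tilde\eta(y,u)=x$ or $\Pr_w[u\in E(y')]<1/(4M)$.

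By the union bound over $B$, there is a $w$ for which the profile in (6) is at least $\beta^*\wedge(\lambda\hat y-\psi)$ on $B$. By (1), it is then at least $f$ on $B$. So $f$ is covered. Since $\xi^+\le P$, it follows that
$$a_{\xi^+}(y)\le e^\tau\big(T_\tau\bar a(y)+sP\big)+(e^\tau-1)P .$$

Both sides have $L^2$-norm $O(P)$. For the left side this follows from $|a_{\xi^+}-a_0|\le P$. By the Cauchy–Schwarz inequality, the excluded event contributes at most $e^{-P^3}$ to either expectation. Taking expectations and using (5), we obtain
$$m(\xi^+)\le m(\xi+\eta)+g/16+O(g/P).$$
This proves Claim 4.

We now fix the scales. Let $N=P^2$. For $1\le j\le N$ put
$$g_j=\sigma^24^{1-j},\qquad\Delta_j=P^3g_j .$$
Put also $\mu'=\mu e^{-4D}$.

**Claim 5.** *There is a $1$-Lipschitz perturbation $\xi\le K/4$ with $3\le m(\xi)\le12$ and the following properties.*

(a) $\mathbb E\big[a_\xi-a_\xi^{\Delta_j,\mu'}\big]\le200\Delta_j/K$ *for $1\le j\le N$.*

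(b) $\xi=\xi^{\rm c}+\xi^{\rm f}$, *where $|\nabla\xi^{\rm c}|\le P^{-3}$, the gradient $\nabla\xi^{\rm c}$ is $4P^{22}$-Lipschitz, and $\xi^{\rm f}$ is $(24P^8/\sqrt D)$-Lipschitz.*

*Proof.* Call $\xi'$ an *$(x,\delta,\tau)$-modification* of $\xi$ if $\xi'=T_t\xi+\eta$, where $0\le t\le\tau$ and $\eta\le x$ is a perturbation of mass at most $\delta$. When modifications are composed, each of the three parameters adds up.

We minimize $m$ with a linear penalty on $x$, at successively finer precision. Let $g_0=8$ and $\rho_0=0$. The other parameters are as follows.

| | $j=1$ | $2\le j\le N$ |
|---|---|---|
| penalty $\rho_j$ | $64/K$ | $\rho_{j-1}+P^{-3}$ |
| $J_j=2g_{j-1}/g_j$ | $16P^{20}$ | $8$ |
| $I_j$ | $D/(64P^{20})$ | $D/(32P^2)$ |

For $j\ge1$ let $\delta_j=\delta_{j-1}e^{-2I_jJ_j}$ and $\tau_j=\tau(g_j)$. Let $\tau_0=2J_1\tau_1$. Then
$$\tau_{j-1}=2J_j\tau_j,\qquad \rho_j\le65/K,\qquad \delta_N\ge\delta_0e^{-D}=\mu'.$$

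Starting from $\xi_0=0$, we construct perturbations $\xi_j$ and numbers $x_j\ge0$. Write $e_j=x_1+\dots+x_j$. We maintain three conditions.

(i) $\xi_j=T_{t_j}\xi_{j-1}+\tilde\eta_j$ is an $(x_j,\ \delta_{j-1}-\delta_j,\ \tau_{j-1}-\tau_j)$-modification of $\xi_{j-1}$ with $t_j\ge\tau_j$. Moreover, $x_j\le g_{j-1}/(\rho_j-\rho_{j-1})$, and $\tilde\eta_j$ has Lipschitz constant at most $x_jP^2/(g_j\sqrt{I_j})$.

(ii) $m(\xi_j)\le m(\xi_{j-1})+g_j/4$.

(iii) If $x\le K/4-e_j$, then every $(x,\delta_j,\tau_j)$-modification $\xi'$ of $\xi_j$ satisfies
$$m(\xi')\ge m(\xi_j)-\rho_jx-g_j .$$

For $j=0$ only (iii) is required, and it follows from Claim 3 and $m(0)\le11$.

We record what (i) and (ii) imply. We have $x_1\le K/8$, and $x_j\le\Delta_{j-1}$ for $j\ge2$. Hence $\xi_j\le e_j\le K/8+1$. The Lipschitz constant of $\tilde\eta_1$ is at most $8P^{33}/\sqrt D\le P^{-3}$. For $j\ge2$, that of $\tilde\eta_j$ is at most $24P^6/\sqrt D$. So $\xi_j$ is $1$-Lipschitz. Finally, $m(\xi_j)\le12$.

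Suppose $\xi_{j-1}$ has been constructed. For $0\le p\le J_j$ put $\delta^{(p)}=\delta_je^{2I_jp}$. Let $\Psi_p$ be the infimum of $m(\xi')+\rho_jx$ over all $0\le x\le K/4-e_{j-1}$ and all $(x,\delta^{(p)},2p\tau_j)$-modifications $\xi'$ of $\xi_{j-1}$. By (iii) for $j-1$,
$$m(\xi_{j-1})\ge\Psi_0\ge\Psi_1\ge\dots\ge\Psi_{J_j}\ge m(\xi_{j-1})-g_{j-1}.$$
So some $p<J_j$ has $\Psi_p-\Psi_{p+1}\le g_j/2$. Among the competitors for $\Psi_p$, choose $x_j$ and $\xi'=T_t\xi_{j-1}+\eta$ with
$$m(\xi')+\rho_jx_j\le\min\{\Psi_p+g_j/4,\ m(\xi_{j-1})\}.$$
This is possible because $\xi_{j-1}$ itself competes with $x=0$. Comparing with (iii) for $j-1$ gives $x_j\le g_{j-1}/(\rho_j-\rho_{j-1})$.

By (i), $\xi'$ is at most $K/4$ and has mass at most $\delta_0$. So $m(\xi')\ge3$ by Claim 3. Apply Claim 4 to $T_t\xi_{j-1}$ and $\eta$, with $g=g_j$ and $I=I_j$. Let $\tilde\eta_j$ be the result, and put $\xi_j=T_{t+\tau_j}\xi_{j-1}+\tilde\eta_j$. This is an $(x_j,\ \delta^{(p+1)}/2,\ (2p+1)\tau_j)$-modification of $\xi_{j-1}$, and $m(\xi_j)\le m(\xi')+g_j/4$. Conditions (i) and (ii) follow.

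For (iii), let $\xi''$ be an $(x,\delta_j,\tau_j)$-modification of $\xi_j$ with $x\le K/4-e_j$. It competes for $\Psi_{p+1}$ with the parameter $x_j+x$. Therefore
$$m(\xi'')+\rho_j(x_j+x)\ge\Psi_p-g_j/2\ge m(\xi_j)+\rho_jx_j-g_j .$$
This completes the construction.

Let $\xi=\xi_N$. Claim 3 gives $m(\xi)\ge3$.

To prove (a), let $E(y)$ be the minimizers for $a_\xi^{\Delta_j,\mu'}$. By (i), the perturbation $\xi(y)+\Delta_j1_{E(y)}$ is a $(3\Delta_j,\delta_j,\tau_j)$-modification of $\xi_j$. By (iii) and (ii),
$$\mathbb E\,a_\xi^{\Delta_j,\mu'}\ge m(\xi_j)-3\rho_j\Delta_j-g_j\ge m(\xi)-195\Delta_j/K-2g_j\ge m(\xi)-200\Delta_j/K .$$

To prove (b), let $\xi^{\rm c}=T_{t_2+\dots+t_N}\tilde\eta_1$. Since $t_2\ge\tau_2$, (G4) and (5) show that its gradient has Lipschitz constant at most $P^2/g_2=4P^{22}$. The remainder $\xi^{\rm f}$ is a sum of fewer than $P^2$ terms, each with Lipschitz constant at most $24P^6/\sqrt D$. This proves Claim 5.

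Fix this $\xi$, and write
$$a=a_\xi,\qquad F(y)=\hat y-\xi(y)-a(y).$$
Each coordinate of $F$ is $6$-Lipschitz, and $\beta^*\wedge F(y)$ is covered for every $y$. Call $y$ *regular* if $|y|\le2\Lambda$ and $2\le a(y)\le13$. For regular $y$ and $0\le x\le1$ we have
$$\beta\wedge(\hat y-K)\wedge(-K)\ \le\ \beta^*\wedge(F(y)-x)\ \le\ \beta\wedge(\hat y-1).$$
So $\phi_y(x)=\ell(\beta^*\wedge(F(y)-x))$ is defined and nonincreasing on $[0,1]$, and
$$\operatorname{gain}(y)\ge\phi_y(0)-\phi_y(1). \tag{7}$$
For $y$ that is not regular, put $\phi_y=0$. Then (7) holds for all $y$.

**Claim 6.** *Let $k\ge2$ and $K'=K/C$. Suppose that every configuration of strength $K'$ has expected gain at least $G\ge1/2$. Let $j\in\{P,2P,\dots,P^2\}$ and $A=\Delta_j/K'$. Then*
$$\mathbb E\big[\phi_y(A/4)-\phi_y(30\Lambda A)\big]\ge G/2 .$$

*Proof.* Note that $A\le4^{-P}$. Let $z,w$ be independent random points, and put
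$$t=z+Aw,\qquad y=t/\sqrt{1+A^2}.$$
Then $y$ is a random point, and $|t-y|\le A^2|y|/2$. Call $z$ *good* if

(α) $|z|\le3\Lambda/2$ and $5/2\le a(z)\le25/2$,

(β) $a_\xi^{\Delta_j,\mu'}(z)>a(z)-A/2$, and

(γ) $|\mathbb E_w\,a(t)-a(z)|\le A/20$.

Condition (α) fails with negligible probability. We have $a_\xi^{\Delta_j,\mu'}\le a$ pointwise. So by Claim 5(a) and Markov's inequality, (β) fails with probability at most $400/C$. By (G3),
$$\mathbb E|a(t)-a(z)|\le3\sigma A+2\Lambda A^2\le4\sigma A,$$
and hence (γ) fails with probability at most $80\sigma$. Thus $z$ is good with probability at least $3/4$.

Fix a good $z$. Call $w$ *typical* if $|w|\le2\Lambda$ and $|a(t)-a(z)|\le A/10$. The function $w\mapsto a(z+Aw)/A$ is $3$-Lipschitz. So by (γ), $w$ is typical except with negligible probability. For typical $w$ we have $|t-y|\le\Lambda A^2$ and $|y-z|\le3\Lambda A$. In particular, $y$ is regular.

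We magnify the system around the profile $f_0=F(z)+A/2$. The new list is $h_i'=(h_i-f_0)/A$. A profile $f$ is admissible in the new system if $f_0+Af$ is admissible in the old one. The map $f\mapsto f_0+Af$ preserves the order, $\operatorname{ind}$ and $\ell$. Put
$$v'(u)=v(u)-\nabla\xi^{\rm c}(z,u),\qquad\beta'=0\wedge\frac{\beta^*-f_0}A .$$
Write $\check w$ for the profile $u\mapsto\langle w,v'(u)\rangle$. In the old system, the two profiles that define the new gain at $w$ are
$$f^+=\beta^*\wedge f_0\wedge(f_0+A\check w-A),\qquad f^-=\beta^*\wedge(f_0+A\check w-K'A)\wedge(f_0-K'A).$$

Let $w$ be typical. By Claim 5(b), in every coordinate,
$$\big|\xi(t)-\xi(z)-A\langle w,\nabla\xi^{\rm c}(z)\rangle\big|\le4P^{22}(2\Lambda A)^2+48P^8\sigma A\le A/10 .$$
Together with $|a(t)-a(z)|\le A/10$, this gives
$$f_0+A\check w-A\le F(t)-3A/10\le F(y)-A/4 .$$
In the other direction, $f_0\ge F(y)-18\Lambda A$, $\ \check w\ge-4\Lambda$ and $K'\le\Lambda$. Consequently,
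$$\beta^*\wedge(F(y)-30\Lambda A)\le f^-\le f^+\le\beta^*\wedge(F(y)-A/4). \tag{8}$$

We verify that the new system, with $v'$, $\beta'$ and $\theta^*$, is a configuration of strength $K'$.

*Property (A)* holds because $|v'-v|\le P^{-3}$ and $K'\le K-1$.

*Property (B)* holds because $\beta'$ corresponds to $\beta^*\wedge f_0$. By (α), this profile lies below the admissible profile $\beta\wedge(\hat z-1)$.

*Property (C)* holds because (8) shows that $f^+$ is covered for every typical $w$.

*Property (D).* Let $i\le\theta^*$ and $h_i'\ge\beta'\wedge(-K')$. Let $E=\{u\mid h_i'(u)<\beta'(u)\}$. Since $K'A=\Delta_j$,
$$h_i\ge\beta^*\wedge\big(\hat z-\xi(z)-\Delta_j1_E-(a(z)-A/2)\big).$$
By (β), the density of $E$ must exceed $\mu'$. Finally, $\mu'\ge\mu C^{-D}=(K'/(2P))^D$.

By assumption, the new configuration has expected gain at least $G$. Its gain never exceeds $M$, so atypical $w$ contribute at most $Me^{-P^{18}}$. For typical $w$, its gain is $\ell(f^+)-\ell(f^-)$. By (8), this is at most $\phi_y(A/4)-\phi_y(30\Lambda A)$. The latter quantity is always nonnegative. Averaging over $z$ gives
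$$\mathbb E\big[\phi_y(A/4)-\phi_y(30\Lambda A)\big]\ge\tfrac34\big(G-Me^{-P^{18}}\big)\ge G/2 .$$
This proves Claim 6.

We finish the proof of Lemma 3 by induction on $k$.

*Case 1. $k=1$.* Except with negligible probability, $|y|\le2\Lambda$ and $9<a_0(y)<11$. Then $\beta^*\wedge(\hat y-11)$ is covered and $\beta^*\wedge(\hat y-9)$ is not. Both lie between the two profiles that define the gain. So $\operatorname{gain}(y)\ge1$, and the expected gain is at least $1/2$.

*Case 2. $k\ge2$.* Apply Claim 6 with $G=\frac12(P/2)^{k-2}$ to each of the $P$ values of $j$. Successive values of $A$ have ratio $4^{-P}$. Hence the intervals $[A/4,\,30\Lambda A]$ are pairwise disjoint subsets of $[0,1]$. By (7) and the monotonicity of $\phi_y$, the expected gain is at least
$$P\cdot G/2=\tfrac12(P/2)^{k-1}.\qquad\square$$

## 6. Summary

We have shown that the choice of the hypothesis space cannot always make identification by enumeration efficient. The table collects the bounds for learning $\mathit{MAJ}_n$ from positive and negative data.

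| learner | presentations | mistakes |
|---|---|---|
| conservative, polynomial time | all | at most $n^2$ |
| set-driven, polynomial time | all | at most $n^2$ |
| enumeration, best list | one known order | at most $n$ |
| enumeration, random list | any fixed informant | at most $n\ln2$ in expectation |
| enumeration, best list | all | $n^{\Omega(\log n)}$ |

The third and the last rows differ only in whether the list must serve every order of presentation. For this method, order independence therefore has a superpolynomial cost even when computation is free.

Three problems remain open. First, the optimal number of mind changes lies between $n^{\Omega(\log n)}$ and $2^n$. Our recursion stops after $O(\log n)$ rounds because each round divides the strength by a constant. Second, we do not know whether acyclicity can be removed from Corollary 3. The proof uses the order of the list to define the covered profiles. Third, our reduction uses negative examples to establish Property (D). We do not obtain a corresponding bound for learning from positive data alone.
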